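# Hard FDR Thresholding versus the Best Fixed Threshold for Sparse Gaussian Means: A Criterion of Optimality and the Exact Regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse signals are often estimated by keeping the observations selected by a procedure that controls the false discovery rate (FDR). We ask for which FDR levels $\alpha_n$ this estimate is as accurate as the best fixed hard threshold at every vector of a sparse class. The observations are independent Gaussian variables with unit variance. Their mean lies in an $\ell_0$ ball, or in a weak or strong $\ell_p$ ball with $0<p<2$, of sparsity $\varepsilon_n\to0$, where $\varepsilon_n\ge n^{-1}(\log n)^5$. The regret is the supremum over the class of the excess risk divided by one plus the best risk. With $\tau^2=2\log\varepsilon_n^{-1}$, we prove that the regret tends to zero if and only if $\alpha_n\log n\to0$ and $\log\alpha_n^{-1}=o(\tau/\sqrt{\log\tau})$, and we find its exact asymptotics under these conditions. Among thresholds that are nonincreasing in the absolute values of the observations, the smallest regret is asymptotic to $(\frac43\log\tau)^{3/2}/\tau$. A single step-up rule attains it in all these classes. The level $\alpha_n=(\log n)^{-3/2}$ attains it when $\varepsilon_n\le n^{-\gamma}$ for a fixed $\gamma>0$. We also determine how far the added unit in the denominator can be reduced if arbitrary data-driven hard thresholds are allowed.

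**Keywords:** false discovery rate; hard thresholding; mean-square risk; ratio optimality

## 1. Introduction

In signal processing, genetics and other fields, one often observes a long noisy vector in which few components carry information. A standard approach is to test whether each mean is zero, keep the significant components, and replace the others by zero. When the tests are combined by the Benjamini–Hochberg procedure [1] at level $\alpha_n$, the result is hard thresholding at a data-dependent threshold $T_F$. Abramovich, Benjamini, Donoho and Johnstone [2] proved that this estimate is asymptotically minimax over classes of sparsity between $n^{-1}(\log n)^5$ and $n^{-\gamma}$, provided that $\alpha_n\ge c/\log n$ and $\lim\alpha_n\le1/2$.

Minimaxity concerns the worst vector of a class. For an individual vector, the natural benchmark is the threshold $T_{min}$ that minimizes the mean-square risk $R(T)$. Palionnaya and Shestakov [3] showed that a risk estimate evaluated at $T_F$ and centered at $R(T_{min})$ is asymptotically normal on the scale $\sqrt n$, when $\gamma>1/2$ and $\alpha_n$ tends to zero not too quickly. Convergence rates and dependent observations were treated in [4,5]. In the setting of [3], however, $R(T_{min})=o(\sqrt n)$, so the limit theorem does not show whether the two thresholds have comparable risks. This leads to our question: *for which levels $\alpha_n$ is $T_F$ as good as $T_{min}$ on the scale of $R(T_{min})$ itself?*

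The closest result is due to Jiang and Zhang [6], who call this property ratio optimality. They proved that soft thresholding has it at every fixed FDR level. Their analysis requires a Lipschitz thresholding function and excludes hard thresholding. Oracle inequalities for hard thresholding tuned by complexity penalties were obtained in [7,8]. Conditions on the FDR level for matching the Bayes classification risk in mixture models were found in [9,10].

We answer the question for hard thresholding. The suitable levels form an explicit window, and every level covered by the minimax theorem of [2] lies outside it. We compute the regret inside the window with its exact constant and find the smallest regret of any monotone threshold. We also obtain a necessary and sufficient condition for adaptation at very small risks.

Section 2 describes the model and the regret. Section 3 contains bounds for a single component and for step-up thresholds. The main theorems are proved in Section 4 and discussed in Section 5.

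## 2. Preliminaries

The noise variance is assumed known and is scaled to one. We observe

$$X_i=\mu_i+W_i,\qquad i=1,\dots,n,\tag{1}$$

where the $W_i$ are independent copies of a standard normal variable $W$. As in [2,3], the mean belongs to one of the classes

$$L_0(\eta_n)=\{\mu:\|\mu\|_0\le\eta_nn\},\qquad M_p(\eta_n)=\Big\{\mu:\sum_i|\mu_i|^p\le\eta_n^pn\Big\},$$

$$L_p(\eta_n)=\{\mu:|\mu|_{(k)}\le\eta_n(n/k)^{1/p}\text{ for all }k\}.$$

Here $0<p<2$ is fixed and $|\mu|_{(k)}$ is the $k$th largest absolute value. Denote the chosen class by $\Theta_n$. Put $\varepsilon_n=\eta_n$ for $L_0$ and $\varepsilon_n=\eta_n^p$ otherwise. Throughout the paper we assume that

$$\varepsilon_n\to0,\qquad\varepsilon_n\ge n^{-1}(\log n)^5.\tag{2}$$

We write $\tau=(2\log\varepsilon_n^{-1})^{1/2}$. This is the quantity $T_1$ of [3].

Only two properties of $\Theta_n$ will be used. First,

$$M:=\sum_i\min(\mu_i^2,1)\le C_0\varepsilon_nn,\tag{3}$$

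with $C_0=1$ for $L_0$ and $C_0=2/(2-p)$ otherwise. Second, let $\mu(s,m)$ denote a vector with $s$ components equal to $m\ge1$ and the others zero. It belongs to $\Theta_n$ whenever $sm^2\le\varepsilon_nn$. In particular, this holds for $s=s_n:=\lfloor\varepsilon_nn/\tau^4\rfloor$ and $m\le\tau^2$. By (2), $s_n\ge c(\log n)^3$.

For a measurable threshold $\hat T=\hat T(X)\in[0,\infty]$, the risk of hard thresholding is

$$\mathcal R(\hat T)=\sum_iE\big(X_i\mathbf 1(|X_i|>\hat T)-\mu_i\big)^2.$$

Let $R^*=R(T_{min})$ be its minimum over constant thresholds in $[0,\infty]$. Unlike [3], we do not cap thresholds at $\sqrt{2\log n}$. The *regret* is

$$\Delta_n(\hat T)=\sup_{\mu\in\Theta_n}\frac{\mathcal R(\hat T)-R^*}{R^*+1}.\tag{4}$$

One noise variance is added in the denominator, as in [11], because $R^*=0$ at $\mu=0$. Smaller additions are considered in Theorem 5.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define $t(u)$ by $2\bar\Phi(t(u))=u$. Put $p_i=2\bar\Phi(|X_i|)$ and $N(u)=\#\{i:p_i\le u\}$. Given levels $0<q_1\le q_2\le\dots<1$, set $a_0=0$ and

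$$a_k=q_kk/n,\qquad t_k=t(a_k),\qquad K=\max\{k\ge0:N(a_k)\ge k\}.$$

The *step-up threshold* is $t_K$, where $t_0=\infty$. The FDR threshold $T_F$ corresponds to $q_k\equiv\alpha_n$. We denote by $T_A$ the step-up threshold with levels

$$q_k^*=\tfrac14\big(\log(en/k)\big)^{-3/2}\quad(k\le n),\qquad q_k^*=\tfrac14\quad(k>n).\tag{5}$$

For $t\ge2$ and $0<q<1$, write $\zeta=2\sqrt{\log t}$ and $L=\log(1/(qt))$, and define

$$\beta(t,q)=\frac1t\max_{0\le z\le\zeta}z\Big(L-\frac{z^2}2\Big)=
\begin{cases}(2L_+/3)^{3/2}/t,&q\ge t^{-7},\\ \zeta(L-2\log t)/t,&q<t^{-7}.\end{cases}\tag{6}$$

The substitution $z=\theta\zeta$ shows that $\beta$ is nonincreasing in $t$.

A pair $(t,q)$ depending on $n$ is called *regular* if $t\to\infty$, $qt^2\to0$ and $\log q^{-1}=o(t/\sqrt{\log t})$. For a regular pair and large $n$,

$$L\ge\max\big(\log t,\tfrac12\log q^{-1}\big),\qquad\frac{\zeta L}{4t}\le\beta(t,q)\le\frac{\zeta L}t\to0.\tag{7}$$

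The lower bound for $\beta$ follows by taking $z=\zeta/2$. Multiplying $t$ or $\log q^{-1}$ by $1+o(1)$ then changes $\beta$ by a factor $1+o(1)$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\mu$. Asymptotic inequalities are understood for large $n$, and upper bounds are uniform over $\Theta_n$.

## 3. Mean-Square Risk and Properties of Step-Up Thresholds

First consider one observation $X=m+W$ with $m\ge0$. Let $F_m(u)=P(|X|>t(u))$, and let $r_m(u)$ be the risk at the threshold $t(u)$. Direct differentiation gives, with $t=t(u)$,

$$F_m'(u)=e^{-m^2/2}\cosh mt,\qquad r_m'(u)=t^2F_m'(u)\Big(1-\frac{2m\tanh mt}t\Big),\tag{8}$$

$$\frac d{dx}r_m(2\bar\Phi(x))=x(2m-x)\varphi(x-m)-x(2m+x)\varphi(x+m).\tag{9}$$

The risk $\Psi=r_0$ of a zero component satisfies

$$\Psi(u)=2t\varphi(t)+u,\qquad(t^2+1)u\le\Psi(u)\le(t^2+2)u.\tag{10}$$

Both $F_m$ and $\Psi$ are increasing and concave. The function $h=\varphi/\bar\Phi$ satisfies $z_+\le h(z)\le z_++1$. Also $t(u)^2\le2\log u^{-1}$, with asymptotic equality as $u\to0$.

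We split the risk as

$$r_m=g_m+w_m,\qquad g_m=\min(r_m,m^2),\qquad w_m=(r_m-m^2)_+.$$

**Lemma 1.** *Let $\bar m=\min(m^2,1)$ and $0\le u\le1$. Then:*

*(a) $g_m$ is nonincreasing and $g_m\ge\bar m$;*

*(b) if $m\le1/2$, then $g_m\equiv m^2$ and $w_m(u)\ge\Psi(u)/3$;*

*(c) $w_m(u)\le\Psi(u)+C\bar m\,u^{1/5}$;*

*(d) $F_m(u)\le u+\bar m$.*

**Proof.** By (8), $r_m'$ changes sign at most once, from plus to minus. Since $r_m(0)=m^2$ and $r_m(1)=1$, we obtain (a). For $m\le1/2$ we have $r_m'\ge t^2e^{-m^2/2}(1-2m^2)\ge t^2/3$, which gives (b).

For $m\le1$, we have $r_m'\le t^2(1+m^2\cosh t)$. Integration and the Cauchy–Schwarz inequality give $w_m(u)\le\Psi(u)+Cm^2u^{1/2}$. For $m>1$,

$$r_m(u)-m^2=E[W^2-m^2;|X|>t]\le E[W^2;|W|>t/2]\le Cu^{1/5},$$

because $|W|>m$ and $|X|>t$ imply $|W|>t/2$. This proves (c).

Finally, $F_m(u)$ is even in $m$, and its second derivative $E[W^2-1;|X|>t]$ is at most one. Hence $F_m(u)\le\min(u+m^2/2,1)$, which gives (d). $\square$

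Part (a) implies $M\le R^*$. The next lemma is the main estimate. It bounds what one component can gain from a lower threshold after it is charged a share of the resulting noise.

**Lemma 2.** *Let $(t,q)$ be regular, $u=2\bar\Phi(t)$ and $\beta=\beta(t,q)$. Uniformly in $m\ge0$ and $v\in[0,1]$,*

$$g_m(u)-g_m(v)-\frac{qF_m(u)}{10u}\Psi(v)\le(1+o(1))\beta\,g_m(u).\tag{11}$$

*If $v\le\omega u$ with $\omega$ fixed, then $g_m(u)-g_m(v)\le o(\beta)g_m(u)$, again uniformly.*

**Proof.** By Lemma 1, we may assume that $m>1/2$ and $v\ge u$. Write $x=t(v)=t-\delta$. From (8) and concavity,

$$-g_m'(v)\le2m^2x^2F_m'(v)\ \text{ a.e.},\qquad\frac{F_m(u)}u\ge F_m'(u)\ge\tfrac12e^{m\delta}F_m'(v).$$

Since $\Psi'(v)=x^2$, the left side of (11) is nonincreasing in $v$ once $\delta\ge\delta_m:=m^{-1}\log(40m^2/q)$. It therefore suffices to consider $\delta\le\delta_m$.

If $m<t/3$, then $\delta_m\le CL=o(t)$ and hence $x>2m$. By (9), $g_m(u)-g_m(v)\le0$.

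If $m\ge t/3$, then $\delta_m\le CL/t=o(1/\zeta)$ and $g_m\ge1$. Put $z=m-t$. For $|z|>2\zeta$, formula (9) gives

$$g_m(u)-g_m(v)\le m^2\varphi(|z|-1)\le t^{-5}=o(\beta).$$

For $|z|\le2\zeta$, it gives

$$g_m(u)-g_m(v)\le(1+o(1))t^2\varphi(z)\delta.\tag{12}$$

In this range $g_m(u)\ge m^2P(|X|\le t)\sim t^2\bar\Phi(z)$. Since also $g_m(u)\ge1$ and $t^2\varphi(\zeta)<1$,

$$\Gamma:=\frac{t^2\varphi(z)}{g_m(u)}\le\begin{cases}(1+o(1))(z_++1),&z\le\zeta,\\1,&z>\zeta.\end{cases}\tag{13}$$

Next, $F_m(u)\ge\Phi(z)$ and

$$\frac{\Psi(v)}u\ge\frac{tx\varphi(x)}{\varphi(t)}\ge\tfrac12t^2e^{t\delta}.$$

With $y=t\delta$, the left side of (11) is thus at most

$$t\big[(1+o(1))\varphi(z)y-\tfrac1{20}\Phi(z)e^{y-L}\big].$$

For $a,b>0$ and $y\ge0$ we have $ay-be^y\le a(\log(a/b))_+$. Moreover, $\log(\varphi(z)/\Phi(z))\le-z_+^2/2+C\log\zeta$. The left side of (11), divided by $g_m(u)$, is therefore at most

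$$(1+o(1))\frac\Gamma t\Big(L-\frac{z_+^2}2+C\log\zeta\Big)_+\le(1+o(1))\beta+C\,\frac{L+\zeta\log\zeta}t.$$

The last term is $o(\beta)$ by (7). This proves (11).

If $u\le v\le\omega u$, then $\log\omega\ge\int_{t-\delta}^th\ge t\delta/2$, so $\delta=O(1/t)$. The same division into cases applies, and (12) and (13) give $g_m(u)-g_m(v)\le O(\zeta/t)g_m(u)=o(\beta)g_m(u)$. $\square$

The constant in (11) is attained by signals slightly above the threshold.

**Lemma 3.** *Let $(t,q)$ be regular, $\beta=\beta(t,q)$ and $u=2\bar\Phi(t)=qs/n$, where $1\le s\le n$ is an integer. There is $m=t+z$ with $0\le z\le\zeta$ such that*

$$g_m(u)=r_m(u),\qquad t\varphi(z)=o(\beta)r_m(u),$$

*and the following implication holds at $\mu(s,m)$ for any sequence of thresholds $\hat T$:*

$$\mathcal R(\hat T)\ge(1-o(\beta))\,s\,r_m(u)\quad\Longrightarrow\quad\mathcal R(\hat T)-R^*\ge(1-o(1))\beta R^*.\tag{14}$$

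**Proof.** Take

$$z=\min(\zeta,\sqrt{2L/3})-1,\qquad y=L-z^2/2,\qquad v=2\bar\Phi(t-y/t).$$

Then $z\to\infty$, $y\to\infty$ and $zy/t\sim\beta$. Since $t^2\bar\Phi(\zeta-1)\to\infty$, the bounds $m^2P(|X|\le t)\le r_m(u)\le1+m^2\bar\Phi(z)$ give $r_m(u)\sim t^2\varphi(z)/z$. The first two assertions follow.

By (9) and (10),

$$r_m(u)-r_m(v)\sim t\varphi(z)y\sim\beta r_m(u),\qquad\frac{q\Psi(v)}u\le Cte^{y-L}\le Ct\varphi(z).$$

Therefore

$$R^*\le sr_m(v)+n\Psi(v)\le\big(1-(1-o(1))\beta\big)s\,r_m(u),$$

which implies (14). $\square$

We now turn to step-up thresholds. A subscript $i$ on $F$, $r$, $g$, $w$ or $\bar m$ means that $m=|\mu_i|$.

Let $K^+$ and $K^{++}$ be the largest $k$ with $N(a_k)+1\ge k$ and $N(a_k)+2\ge k$, respectively. Let $K_i$ and $K_i^+$ be the values of $K$ and $K^+$ when $p_i$ is replaced by zero. These two variables are independent of $X_i$, and

$$1\le K_i\le K^+\le K_i^+\le K^{++}\le n+2.$$

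Put $A_k=n\Psi(a_k)/k$. The replacement of one $p$-value by zero is a standard device in FDR theory; see, for example, [12]. The proof of part (e) below adapts the reverse martingale argument of [13].

**Lemma 4.** *(a) For every step-up threshold,*

$$\mathcal R(t_K)=\sum_iEr_i(a_{K_i}),\qquad\sum_iE\frac{F_i(a_{K_i})}{K_i}\le1.$$

*If all $q_k\le1/4$, the following statements also hold.*

*(b) For every function $f$, $\ \sum_iE[F_i(a_{K_i^+})f(K_i^+)]=E[(K^+-1)f(K^+)]$.*

*(c) For $k\ge4M$, we have $EN(a_k)\le k/2$ and $P(K^{++}\ge k)\le Ce^{-k/6}$. In particular, $E(K^{++})^2\le C(M+1)^2$.*

*(d) $\sum_iEw_i(a_{K_i})\le E[K^+A_{K^+}]+o(1/\tau)R^*$.*

*(e) If all levels are equal, then $E[K_i^+/K_i]\le2$.*

**Proof.** Maximality gives $N(a_K)=K$ and $N(a_{K^+})=K^+-1$. The events $\{p_i\le a_K\}$ and $\{p_i\le a_{K_i}\}$ coincide, and $K=K_i$ on them. Indeed, $K\le K_i$, and if $p_i\le a_{K_i}$, then replacing $p_i$ by zero does not change $N(a_{K_i})$. The same holds for $K^+$ and $K_i^+$. Conditioning on the observations other than $X_i$ and summing over $i$ proves (a) and (b).

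By Lemma 1(d), $EN(a_k)\le k/4+M$. For $k\ge4M$, independence gives

$$P(K^{++}=k)\le2^{2-k}E2^{N(a_k)}\le4(\sqrt e/2)^k,$$

and (c) follows.

By Lemma 1(c) and Jensen's inequality, the sum in (d) is at most $nE\Psi(a_{K^+})+CM(Ea_{K^+})^{1/5}$. By (3) and (c), $Ea_{K^+}\le C\varepsilon_n=Ce^{-\tau^2/2}$. This proves (d).

For (e), let $N_i(k)=\#\{j\ne i:p_j\le a_k\}$. Concavity gives $F_j(a_{k-1})/F_j(a_k)\ge(k-1)/k$. Hence $N_i(k)/k$ is a submartingale as $k$ decreases from $n+1$ to $1$, for the filtration generated by the indicators $\mathbf 1(p_j\le a_l)$ with $j\ne i$ and $l\ge k$. Both $K_i^+$ and $K_i$ are stopping times, and the process takes the values $1-2/K_i^+$ and $1-1/K_i$ at them. Optional sampling yields $E[1/K_i\mid K_i^+]\le2/K_i^+$. $\square$

Put

$$k_0=\lceil4C_0\varepsilon_nn\rceil,\qquad J_i=\min(K_i,k_0),\qquad G=\sum_iEg_i(a_{J_i}).$$

**Lemma 5.** *Suppose that all $q_k\le1/4$ and that the pairs $(t_k,q_k)$ are regular uniformly in $1\le k\le k_0$. Let $B=\max_{1\le k\le k_0}\beta(t_k,q_k)$. Then*

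$$\sum_iEg_i(a_{K_i})\le G\le\big(1+(1+o(1))B\big)R^*,\tag{15}$$

*and consequently*

$$\mathcal R(t_K)-R^*\le\big((1+o(1))B+o(1/\tau)\big)R^*+E[K^+A_{K^+}].\tag{16}$$

**Proof.** Let $v=2\bar\Phi(T_{min})$. At least $n-4M$ components satisfy $|\mu_i|\le1/2$, so Lemma 1(b) gives

$$R^*\ge\sum_ig_i(v)+\tfrac14n\Psi(v).$$

By Lemma 4(a,c),

$$\sum_iE\frac{F_i(a_{J_i})}{J_i}\le1+\frac{EN(a_{k_0})}{k_0}\le\frac32.$$

Define

$$Y_i=g_i(a_{J_i})-g_i(v)-\frac{nF_i(a_{J_i})}{10J_i}\Psi(v).$$

The two preceding inequalities imply

$$G-R^*\le\sum_iEY_i-\tfrac1{10}n\Psi(v).\tag{17}$$

Since $q_k/a_k=n/k$, Lemma 2 gives $Y_i\le(1+o(1))Bg_i(a_{J_i})$, with a deterministic $o(1)$. Thus $G-R^*\le(1+o(1))BG$. As $B\to0$ and the $g_i$ are nonincreasing, this proves (15). Adding Lemma 4(d) proves (16). $\square$

## 4. Asymptotic Properties of the Regret

For comparison, we recall the known result for soft thresholding. It is not used in our proofs.

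**Theorem 1.** [6] *Fix an FDR level in $(0,1)$, and let $R_S^*$ be the smallest risk of soft thresholding at a constant threshold. If $\log\log n/\log n=o(R_S^*)$ and $R_S^*=o(n)$, then the risk of soft FDR thresholding is at most $(1+o(1))R_S^*$.*

For hard thresholding, the level must be restricted from both sides. The restriction from below is

$$\log\alpha_n^{-1}=o\big(\tau/\sqrt{\log\tau}\big).\tag{18}$$

**Theorem 2.** *Let (2) and (18) hold, and let $\alpha_n\to0$. Then*

$$\Delta_n(T_F)\sim\max\{2\alpha_n\log n,\ \beta(\tau,\alpha_n)\}.$$

**Proof.** We begin with two lower bounds. At $\mu=0$, Lemma 4(a) gives, for any $\alpha_n\in(0,1)$,

$$\Delta_n(T_F)\ge n\Psi(\alpha_n/n)\ge(2-o(1))\alpha_n\log n.\tag{19}$$

Next, let $(\tau,q)$ be regular with $q\ge4\alpha_n$. Put $u=qs_n/n$, so that $t(u)\sim\tau$, and take the vector $\mu(s_n,m)$ of Lemma 3. Here $M=s_n$. By Lemma 4(c), $P(a_{K_i}>u)\le Ce^{-2s_n/3}=o(1/\tau)$. Hence $\mathcal R(T_F)\ge(1-o(1/\tau))s_ng_m(u)$. Since $R^*\ge s_n\to\infty$, (14) gives

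$$\Delta_n(T_F)\ge(1-o(1))\beta(\tau,q).\tag{20}$$

Neither (19) nor (20) uses (18).

By concavity and (18), $A_k\le A_1\sim2\alpha_n\log n$ for all $k\le n+2$. Passing to subsequences, it suffices to treat two cases.

*Case 1: $\alpha_n\log n\ge c$.* Here $\beta(\tau,\alpha_n)\to0$, and (19) is the required lower bound.

Consider the auxiliary levels $\min(\alpha_n,q_k^*)$. By (18), their thresholds satisfy $t_k^2\sim2\log(n/k)$, and the corresponding pairs are regular, uniformly in $k\le k_0$. The auxiliary values $a_{K_i}$ do not exceed those of $T_F$. By (15) and monotonicity of $g_i$, the rule $T_F$ therefore satisfies $\sum_iEg_i(a_{K_i})\le(1+o(1))R^*$.

Lemmas 4(b,c) and 1(d) give

$$EK^+\le1+M+\alpha_nEK^{++}\le(1+o(1))(R^*+1).$$

Lemma 4(d) now yields $\Delta_n(T_F)\le(1+o(1))A_1$.

*Case 2: $\alpha_n\log n\to0$.* The lower bound follows from (19) and from (20) with $q=4\alpha_n$.

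Lemma 5 applies to $T_F$ itself. Since $t_{k_0}\sim\tau$, we have $B\sim\beta(\tau,\alpha_n)$, and $1/\tau=o(B)$ by (7). It remains to show that the contributions $A_1$ and $B$ do not add up. With $v=2\bar\Phi(T_{min})$, put

$$Z_i=\frac{nF_i(a_{K_i^+})}{K_i^+}\Big(\Psi(a_{K_i^+})-\frac{\Psi(v)}{10}\Big).$$

Apply Lemma 4(b) with $f(k)=A_k$ and with $f(k)=1/k$. Together with (17) and Lemma 4(d), this gives

$$\mathcal R(T_F)-R^*\le\sum_iE(Y_i+Z_i)+A_1+o(B)R^*.\tag{21}$$

We always have

$$Y_i\le(1+o(1))Bg_i(a_{J_i}),\qquad Z_i\le A_1(\bar m_i+a_{K^{++}}).$$

Fix $\omega>1$. If $Z_i>0$, then $v\le20a_{K_i^+}$, because $a_{K_i^+}\le2\alpha_n\to0$ and $\Psi(20u)/\Psi(u)\to20$ as $u\to0$. If in addition $K_i^+\le\omega J_i$, the second part of Lemma 2 gives $Y_i\le o(B)g_i(a_{J_i})$. Since $\bar m_i\le g_i$, in all cases

$$Y_i+Z_i\le(1+o(1))\max(A_1,B)\,g_i(a_{J_i})+A_1a_{K^{++}}+A_1\bar m_i\mathbf 1(K_i^+>\omega J_i).$$

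By Lemma 4(c,e) and Markov's inequality,

$$P(K_i^+>\omega J_i)\le P(K_i^+>\omega K_i)+P(K^{++}>\omega k_0)\le C/\omega.$$

Also $nEa_{K^{++}}=o(M+1)$ and $G\le(1+o(1))R^*$. Substituting in (21), we obtain

$$\Delta_n(T_F)\le(1+C/\omega+o(1))\max(A_1,B).$$

Letting $n\to\infty$ and then $\omega\to\infty$ completes the proof. $\square$

We can now answer the question of Section 1.

**Theorem 3.** *Let (2) hold and let $\alpha_n\in(0,1)$. Then $\Delta_n(T_F)\to0$ if and only if*

$$\alpha_n\log n\to0\qquad\text{and}\qquad\log\alpha_n^{-1}=o\big(\tau/\sqrt{\log\tau}\big).$$

*Such levels exist if and only if $\log\log n=o(\tau/\sqrt{\log\tau})$.*

**Proof.** Sufficiency follows from Theorem 2. Suppose that $\Delta_n=\Delta_n(T_F)\to0$. The first condition follows from (19). If the second fails, then $\log\alpha_n^{-1}\ge c\tau/\sqrt{\log\tau}$ along a subsequence. Define $q$ by

$$\log q^{-1}=\theta_n\tau/\sqrt{\log\tau},\qquad\theta_n=\Delta_n^{1/2}+\tau^{-1/2}.\tag{22}$$

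The pair $(\tau,q)$ is regular, and $q\ge4\alpha_n$ eventually along the subsequence. By (7), $\beta(\tau,q)\ge\theta_n/4$. Thus (20) contradicts $\Delta_n=o(\theta_n)$.

For the last assertion, the first condition forces $\log\alpha_n^{-1}\ge\log\log n$ eventually. Conversely, one can take $\alpha_n=(\log n)^{-3/2}$. $\square$

The failure of larger levels is not confined to vectors near the origin. At $\mu(s_n,\tau^2)$, the constant threshold $\tau^2/2$ gives

$$s_n\le R^*\le s_n\big(1+\tau^4\bar\Phi(\tau^2/2)\big)+n\Psi\big(2\bar\Phi(\tau^2/2)\big)=s_n(1+o(1/\tau)).\tag{23}$$

Suppose that $\varepsilon_n\le n^{-\gamma}$ and $\alpha_n\ge c/\log n$, as in [2]. With probability tending to one, all observations with nonzero mean exceed $t_1$, and hence $K\ge s_n$. Lemmas 4(a) and 1(a) then give

$$\mathcal R(T_F)/R^*\ge1+(1-o(1))\alpha_n\tau^2.$$

In particular, a fixed level loses a factor of order at least $\log n$ at this vector.

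Call a threshold *monotone* if it is a function of $|X_1|,\dots,|X_n|$ that is nonincreasing in each argument. All step-up thresholds are monotone.

**Theorem 4.** *Let (2) hold and put $\beta_*=(\frac43\log\tau)^{3/2}/\tau$. Then*

$$\inf_{\hat T\ \mathrm{monotone}}\Delta_n(\hat T)\sim\Delta_n(T_A)\sim\beta_*.$$

*If $\varepsilon_n\le n^{-\gamma}$ for a fixed $\gamma>0$ and $\alpha_n=(\log n)^{-3/2}$, then also $\Delta_n(T_F)\sim\beta_*$.*

**Proof.** By (6), $\beta(t,q)\sim(\frac43\log t)^{3/2}/t$ when $q=t^{-3+o(1)}$. The last assertion therefore follows from Theorem 2.

For $T_A$, we have $t_k^2\sim2\log(n/k)$ and $q_k^*\asymp t_k^{-3}$ uniformly in $k\le k_0$. Thus Lemma 5 applies with $B\sim\beta_*$. By (10), $A_k\le C/\tau$ for $k\le n\sqrt{\varepsilon_n}$, and $A_k\le C$ for all $k\le n+1$. Lemma 4(c) gives

$$E[K^+A_{K^+}]\le\frac C\tau EK^++\frac{CE(K^+)^2}{n\sqrt{\varepsilon_n}}\le\frac{C(M+1)}\tau.\tag{24}$$

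By (16), $\Delta_n(T_A)\le(1+o(1))\beta_*$.

For the lower bound, let $\hat T$ be monotone. We may assume that $\Delta_n(\hat T)\le\beta_*$. Put

$$s=s_n,\qquad q=\beta_*/\tau^2,\qquad u=qs/n,\qquad t=t(u).$$

Then $t\sim\tau$, the pair $(t,q)$ is regular, and $\beta(t,q)\sim\beta_*$. Moreover, $n\Psi(u)\sim\beta_*s$, and $nu\ge1$ by (2). In both vectors below, the nonzero means occupy the first $s$ positions.

We first show that strong signals force the threshold to be high. Let $X'$ have mean $\mu(s,\tau^2)$, and write $T'=\hat T(X')$ and $U'=2\bar\Phi(T')$. Each nonzero component has risk at least $E\min(W^2,\tau^4)=1-o(1/\tau)$. By (23), the total loss $\Lambda$ on the zero components therefore satisfies

$$E\Lambda\le2\beta_*s\le Cn\Psi(u).$$

For $v\in[u,1]$, let $\Lambda_v$ be the same loss at the constant threshold $t(v)$. Its mean is $(n-s)\Psi(v)$, and its variance is at most

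$$nE[W^4;|W|>t(v)]\le Cn\Psi(v)^2/v.$$

On $\{U'>v\}$ we have $\Lambda\ge\Lambda_v$. Markov's and Chebyshev's inequalities and the concavity of $\Psi$ give

$$P(U'>v)\le C\frac{\Psi(u)}{\Psi(v)}+\frac C{nv}\le C\frac{\Psi(u)}{\Psi(v)}.$$

Take $m=t+z$ from Lemma 3. By (9) and (10),

$$\begin{aligned}
g_m(u)-Eg_m(U')&\le\int_u^1|g_m'(v)|P(U'>v)\,dv\le C\Psi(u)\int_0^tme^{mx-m^2/2}\,dx\\
&\le C\Psi(u)\frac{\varphi(z)}{\varphi(t)}\le Ct\varphi(z)=o(\beta_*)r_m(u).
\end{aligned}\tag{25}$$

Now let $X$ have mean $\mu(s,m)$, and fix $i\le s$. Couple $X$ and $X'$ independently across components so that $|X_j|\le|X_j'|$ for $j\ne i$, while $X_i$ and $X_i'$ are independent. Then $T'$ is independent of $X_i$. By monotonicity, $\hat T(X)\ge T'$ unless $|X_i|>|X_i'|$, and this event has probability at most $Ce^{-c\tau^4}$.

The loss of the $i$th component, truncated at $m^2$, is nondecreasing in the threshold. The risk of this component is thus at least

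$$Er_m(U')-E[W^2;|W|>m]-Cm^2e^{-c\tau^4}\ge Eg_m(U')-o(1/\tau).$$

Summing over $i\le s$ and using (25), we obtain $\mathcal R(\hat T)\ge(1-o(\beta_*))s\,r_m(u)$. Since $R^*\ge s\to\infty$, (14) gives $\Delta_n(\hat T)\ge(1-o(1))\beta_*$. $\square$

Finally, we consider risks much smaller than the noise variance. Let $\Delta_n(\hat T;\rho_n)$ be defined by (4) with the denominator $R^*+\rho_n$. No monotonicity is assumed here.

**Theorem 5.** *Let (2) hold and let $0<\rho_n\le1$. Measurable thresholds with $\Delta_n(\hat T;\rho_n)\to0$ exist if and only if*

$$\log\rho_n^{-1}=o\Big(\sqrt{\log n/\log\log n}\Big).\tag{26}$$

**Proof.** Suppose that (26) holds. Use the levels $\rho_nq_k^*$ for $k\le\sqrt n$ and $q_k^*$ for larger $k$. They are nondecreasing, and $t_k\asymp\sqrt{\log n}$ for $k\le\sqrt n$. By (26), the assumptions of Lemma 5 hold.

In view of (16), it remains to bound $E[K^+A_{K^+}]$. The estimate (24) is still valid, so this expectation is $o(R^*)$ when $M\ge1$. When $M<1$, (10) and Lemma 4(c) give

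$$E[K^+A_{K^+}]\le C\rho_n/\sqrt{\log n}+Cne^{-\sqrt n/6}=o(\rho_n).$$

This proves sufficiency.

Conversely, suppose that $\Delta_n=\Delta_n(\hat T;\rho_n)\to0$, while $\log\rho_n^{-1}\ge c\sqrt{\log n/\log\log n}$ along a subsequence. Define $q$ and $\theta_n$ by (22), with $\sqrt{2\log n}$ in place of $\tau$. Then $q\ge\rho_n$ eventually along the subsequence. Put $u=q/n$, $t=t(u)\sim\sqrt{2\log n}$ and $\beta=\beta(t,q)$. Take $m=t+z$ from Lemma 3 with $s=1$.

At $\mu=0$, the risk is eventually at most $\rho_n$. Hence there is an index $i$ such that

$$\int x^2\pi(x)\varphi(x)\,dx\le\rho_n/n\le u,$$

where $\pi(x)$ is the probability of keeping the $i$th component when $X_i=x$ and the other means are zero.

Now let $\mu_i=m$ and let the other means be zero. This vector belongs to $\Theta_n$ by (2). The risk of its $i$th component equals

$$m^2-\int x(2m-x)\pi(x)\varphi(x-m)\,dx.$$

The integrand is nonpositive for $x\le0$. The integral over $(0,1]$ is at most $2m\varphi(m-1)$. The integral over $(1,t]$ is at most

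$$2me^{mt-m^2/2}u=2mu\,\frac{\varphi(z)}{\varphi(t)}\le C\varphi(z).$$

The integral over $(t,\infty)$ is at most

$$E[(m^2-W^2)_+;|m+W|>t]\le m^2-r_m(u)+E[W^2;|W|>m].$$

Thus $\mathcal R(\hat T)\ge(1-o(\beta))r_m(u)$. Since $R^*\ge1\ge\rho_n$, (14) and (7) give

$$\Delta_n\ge(1-o(1))\beta/2\ge(1-o(1))\theta_n/8.$$

This contradicts $\Delta_n=o(\theta_n)$. $\square$

For soft thresholding, slightly inflated FDR thresholds are ratio optimal down to risks of order $n^{-o(1)}$ [6]. Theorem 5 shows that the range for hard thresholding is strictly narrower, however the threshold is chosen.

## 5. Conclusions

In the Gaussian model (1) with sparsity (2), we found all FDR levels at which hard thresholding has vanishing regret against the best fixed threshold. The upper limit on the level comes from false discoveries, each of which costs about the square of the threshold. The lower limit comes from missed signals whose means exceed the threshold by an amount of order $\sqrt{\log\tau}$.

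For $\varepsilon_n=n^{-\gamma}$ with $0<\gamma<1$, the level $\alpha_n=(\log n)^{-3/2}$ gives

$$\Delta_n(T_F)\sim\frac2{3\sqrt{3\gamma}}\cdot\frac{(\log\log n)^{3/2}}{\sqrt{\log n}},$$

and no monotone threshold improves the constant. This level does not depend on $\gamma$ and satisfies the conditions imposed on $\alpha_n$ in [3]. When $\varepsilon_n$ tends to zero sufficiently slowly, no FDR level has vanishing regret, but $T_A$ remains optimal among monotone thresholds.

The regret decreases slowly, and we have not studied how accurate these formulas are for moderate $n$. Two questions remain open: the exact regret when (18) fails, and how much nonmonotone thresholds can improve on Theorem 4.
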